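# A short proof of the worst case examples for the dual forest assignment algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The dual forest algorithm of Achatz, Kleinschmidt and Paparrizos solves an $n\times n$ assignment problem in at most $n(n-1)/2$ iterations. Papamanthou, Paparrizos, Samaras and Stergiou [Discrete Optim. 5 (2008) 605–614] gave cost matrices, with entries $0$, $ij$ and a large number $M$, on which this bound is attained. We give a short, self-contained proof of their theorem. The reduced costs are read off the current forest, and one monotone formula identifies the entering arc. The proof holds for all $n\ge2$, all $M>(n-1)^2$ and every way of breaking ties. For $n\ge3$, no smaller value of $M$ has this property.

*MSC:* 90C08; 90C27; 90C35

*Keywords:* Assignment problem; Dual forest algorithm; Exterior point algorithm; Worst case examples

## 1. Introduction

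Several simplex type algorithms solve the Assignment Problem (AP) in a quadratic number of pivots. They include Balinski's signature method [1], the exterior point algorithm of Paparrizos [2] and the dual forest algorithm of Achatz, Kleinschmidt and Paparrizos [3]. The last of these needs at most $n(n-1)/2$ iterations on a problem of size $n$. Exterior point algorithms are surveyed in [4].

Costs of product form are a classical source of hard instances, used by Machol and Wien [5] and by Balinski [6]. Papamanthou et al. [7, Theorem 5] modified Balinski's examples so that the dual forest algorithm performs exactly $n(n-1)/2$ iterations. Theirs is the only proof of this result known to us, and it rests on four lemmas. Two describe the subtrees and node sets that occur during the run. The other two follow the reduced cost matrix through its updates, by computing three stages and inferring a system of inequalities for the rest.

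The purpose of this paper is to prove the theorem without following any update of that matrix. We describe the forest at an arbitrary iteration and compute its dual variables directly, as is standard in the network simplex method [8]. The reduced costs that matter then increase with both indices, so the smallest lies in a corner. The examples, the sequence of entering arcs and the subtrees that these arcs move are due to [7]. Our contribution is the verification, which uses no lemma of that paper.

One point in the statement needs care. In [7] the entry $M$ is introduced as a very large number, but the theorem writes it as $M=n(n-1)+x$ with no lower bound on $x$ other than non-negativity of the costs. Read literally, this is false, for instance when $n=4$ and $M=7$. We prove the theorem for all $x>-(n-1)$, and in particular for all $x\geq 0$. For $n\ge3$ this is exactly the range in which the bound is attained however ties are broken.

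Section 2 describes the problem and the algorithm. Section 3 lists the forests of the run, and Section 4 proves the theorem. Section 5, which that proof does not need, gives a numerical example and treats small values of $M$. Section 6 concludes.

## 2. Basic definitions

### 2.1. Mathematical formulation

For an $n\times n$ cost matrix $c$, the AP is the linear program

$$\min\Big\{\sum_{i,j}c_{ij}x_{ij}\ :\ \sum_j x_{ij}=1\ \text{ for all } i,\quad \sum_i x_{ij}=1\ \text{ for all } j,\quad x_{ij}\ge0\Big\}.$$

Its dual has a variable $u_i$ for each row and a variable $v_j$ for each column. We regard the rows and columns as the nodes of a complete bipartite graph. The arc $(i,j)$ joins row $i$ to column $j$ and has *reduced cost*

$$s_{ij}=c_{ij}-u_i-v_j.$$

### 2.2. The Dual Forest Algorithm

The algorithm [3,7] maintains a spanning forest $T$ whose trees are rooted at columns. The trees whose root has at least two children form $F^S$, and the other trees form $F^D$. An arc $(i,j)$ is a *candidate* if row $i$ is in $F^S$ and column $j$ is in $F^D$.

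**Algorithm 1.** The dual forest algorithm.

1. Set $v_j=0$ and $u_i=\min_j c_{ij}$. Make each row a child of a column attaining its minimum.
2. If $F^S$ is empty, stop. Otherwise choose a candidate $(g,h)$ of least reduced cost as the entering arc.
3. Change the forest as follows.
   - (a) If column $h$ is not isolated, let $T^*$ be the subtree rooted at $h$. Detach it from its parent, if it has one, and hang it from row $g$.
   - (b) If column $h$ is isolated, delete the last arc of the path from row $g$ to its root. Let $T^*$ be the piece containing $g$, and hang it from $h$ by the arc $(g,h)$.
4. Add a constant to $u$ on the rows of $T^*$ and subtract it from $v$ on the columns of $T^*$, so that $s_{gh}$ becomes $0$. Update $F^S$ and $F^D$, and return to Step 2.

(The initialization in [7] prints the degree threshold for $F^S$ as $1$ rather than $2$. Both give the same initial partition in Theorem 3.)

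Step 4 is the reduced cost update of [7, Algorithm 1], expressed in the dual variables. It changes no reduced cost inside $T^*$ or inside its complement, and no root of the new forest lies in $T^*$. Hence, at the start of every iteration,

$$v_j=0\ \text{ at each root},\qquad u_i+v_j=c_{ij}\ \text{ on each arc of } T. \tag{1}$$

These equations determine $u$ and $v$ from the forest alone.

## 3. Methodology

*Stage* $k$ consists of the iterations that begin with exactly $k$ isolated columns. We recall the upper bound of [3]: only stages $n-1,\dots,1$ can occur, and stage $k$ has at most $n-k$ iterations.

Indeed, every non-root column always has exactly one child. If no column is isolated, the $n$ columns therefore have one child each, and $F^S$ is empty. In stage $k$, the set $F^D$ has at most $n-k-1$ non-isolated columns. Step 3(a) moves at least one of them to $F^S$, and Step 3(b) ends the stage. Thus no run has more than $n(n-1)/2$ iterations.

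To attain this bound, we define a forest $T(r,h)$ for each of the $n(n-1)/2$ pairs with $1\le r\le n-1$ and $2\le h\le r+1$ (see Fig. 1):

- the parent of row $i$ is column $1$ if $i\ge r$, and column $i+1$ if $i<r$;
- the parent of column $j$ is row $r$ if $2\le j<h$, and row $r-1$ if $h\le j<r$;
- all other columns are roots.

```
      [1]              [5]        [6]   [7]
    /  |  \             |
  (5) (6) (7)          (4)
   |                  /   \
  [2]               [3]   [4]
   |                 |     |
  (1)               (2)   (3)
```

*Fig. 1. The forest $T(5,3)$ for $n=7$. Rows are in round brackets and columns in square brackets.*

In $T(r,h)$ the isolated columns are $r+1,\dots,n$, and $F^S$ is the tree of column $1$. So the candidates are the arcs $(i,j)$ with

$$j\ge h\quad\text{and}\quad(i\ge r\ \text{ or }\ i\le h-2). \tag{2}$$

**Lemma 1.** *Suppose that $h<n$ and that the arc $(r,h)$ enters $T(r,h)$. The next forest is $T(r,h+1)$ if $h\le r$, and $T(r+1,2)$ if $h=r+1$.*

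**Proof.** If $h\le r$, column $h$ has row $h-1$ as a child, so Step 3(a) makes row $r$ the parent of column $h$. If $h=r+1$, column $h$ is isolated, so Step 3(b) changes the parent of row $r$ from column $1$ to column $r+1$. In both cases no other parent changes. □

## 4. Proof of correctness

The cost matrix of [7] is

$$c_{ij}=\begin{cases}0,& j=1,\\ ij,& 2\le j\le i+1\le n,\\ M,&\text{otherwise.}\end{cases}\tag{3}$$

We call the arcs in the second case *product arcs* and those in the third case *$M$-arcs*. We write $t^+=\max\{t,0\}$.

**Lemma 2.** *For the costs (3), with any real $M$, the following hold in $T(r,h)$.*

*(i) A candidate $M$-arc has $s_{ij}\ge M$, with equality if and only if $i\ge r$ and $j\ge r$.*

*(ii) A candidate product arc has*

$$s_{ij}=ij+(r-1)(r-j)^+, \tag{4}$$

*and $(r,h)$ is the unique such arc of least reduced cost.*

**Proof.** We apply (1) downwards from the roots. A row $i\ge r$ is a child of column $1$, so $u_i=0$. A row $i\le h-2$ is joined to row $r$ through column $i+1$, so $u_i=(i-r)(i+1)<0$. A column $j\ge h$ is a root if $j\ge r$, and otherwise it is joined to the root $r$ through row $r-1$. In both cases $v_j=-(r-1)(r-j)^+$. By (2), this proves (i).

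A candidate product arc has $i\ge j-1\ge h-1$, so $i\ge r$ by (2). Hence $u_i=0$, which gives (4). The right side of (4) grows by $j$ when $i$ grows by one, and by at least $i-(r-1)\geq1$ when $j$ grows by one. Its unique minimum over $i\ge r$, $j\ge h$ is therefore at $(r,h)$, which is a candidate product arc. □

The main result follows.

**Theorem 3.** *Let $n\ge2$ and $M>(n-1)^2$. On the matrix (3), the dual forest algorithm performs exactly $n(n-1)/2$ iterations, however ties are broken. Thus (3) is a worst case input.*

**Proof.** Every row has its unique minimum in column $1$, so the initial forest is $T(1,2)$.

Suppose that the current forest is $T(r,h)$ with $h<n$. Then $(n-1,n-1)$ is a candidate product arc, so Lemma 2(ii) gives

$$s_{rh}\le s_{n-1,n-1}=(n-1)^2<M.$$

By Lemma 2, the arc $(r,h)$ must enter. By Lemma 1 and induction, the algorithm visits all the forests $T(r,h)$ in lexicographic order.

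In the last forest, $T(n-1,n)$, every candidate lies in the isolated column $n$. Lemma 2(i) gives $s_{in}>M=s_{nn}$ for $i<n-1$, so $(n-1,n)$ or $(n,n)$ enters. Either arc leaves column $1$ with one child, and the algorithm stops. It has performed one iteration at each of the $n(n-1)/2$ forests. □

The tree $T^*$ always contains a row. The implementation in [7], which stores the matrix $s$, therefore rewrites at least $n$ entries per iteration and takes $\Omega(n^3)$ time on these inputs. This matches the $O(n^3)$ bound of [3].

## 5. Numerical examples and the range of $M$

For $n=4$ the matrix is

$$c=\begin{pmatrix}0&2&M&M\\0&4&6&M\\0&6&9&12\\0&M&M&M\end{pmatrix}.$$

Table 1 lists the run for $M=13$, as given by the formulas of Section 4. Note that $c_{23}=c_{32}$, so the strict ordering of the entries assumed in [7, relation (9)] fails for this matrix. The proof above does not need that ordering.

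*Table 1. The run for $n=4$ and $M=13$.*

| Forest | Rows of $F^S$ | Columns of $F^D$ | Their values $v_j$ | Entering arc | Its reduced cost |
|---|---|---|---|---|---|
| $T(1,2)$ | 1, 2, 3, 4 | 2, 3, 4 | 0, 0, 0 | (1,2) | 2 |
| $T(2,2)$ | 2, 3, 4 | 2, 3, 4 | 0, 0, 0 | (2,2) | 4 |
| $T(2,3)$ | 1, 2, 3, 4 | 3, 4 | 0, 0 | (2,3) | 6 |
| $T(3,2)$ | 3, 4 | 2, 3, 4 | −2, 0, 0 | (3,2) | 8 |
| $T(3,3)$ | 1, 3, 4 | 3, 4 | 0, 0 | (3,3) | 9 |
| $T(3,4)$ | 1, 2, 3, 4 | 4 | 0 | (3,4) | 12 |

The same two lemmas show that the hypothesis on $M$ in Theorem 3 cannot be weakened for $n\ge3$.

**Proposition 4.** *On the matrix (3), the algorithm performs fewer than $n(n-1)/2$ iterations*

*(i) for some way of breaking ties, if $n\ge3$ and $M\le(n-1)^2$;*

*(ii) for every way of breaking ties, if $n\ge4$ and $M=(n-1)(n-2)+1$.*

**Proof.** By Section 3, it suffices to find a stage $k\in\{1,\dots,n-1\}$ with fewer than $n-k$ iterations.

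(i) If $M\le0$, Step 1 may attach row $n$ to column $n$, and it attaches row $n-1$ to column $1$. Stage $n-1$ is then empty.

If $M>0$, the run follows the forests $T(r,h)$ as long as $s_{rh}<M$. This inequality fails in $T(n-1,n-1)$, so the run reaches a first forest $T(r,h)$ with $s_{rh}\ge M$, and there $h<n$. Every candidate now has reduced cost at least $M$. We may therefore let $(n,r+1)$ enter, since its reduced cost is $M$.

*Case 1: $r=n-1$.* Stage $1$ ends after $h-1<n-1$ iterations.

*Case 2: $r\le n-2$.* Stage $n-r$ ends, and only the leaf row $n$ moves to $F^D$. The remaining candidates keep their reduced costs, so the $M$-arc $(r,n)$, of reduced cost $M$, may enter next. Column $n$ is isolated, so stage $n-r-1$ has one iteration instead of $r+1$.

(ii) In $T(r,h)$ with $r\le n-2$ we have $s_{rh}\le s_{r,r+1}=r(r+1)<M$. Hence the run reaches $T(n-1,2)$, where stage $1$ begins. There the least reduced cost of a candidate product arc is $s_{n-1,2}=M+1$. By Lemma 2(i), either $(n,n)$ or $(n,n-1)$ enters.

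The first arc ends the stage at once. The second moves columns $2,\dots,n-1$ to $F^S$ together, and the next iteration ends the stage. So stage $1$ has at most $2<n-1$ iterations. □

## 6. Conclusions

For $M>(n-1)^2$, the worst case behavior of the examples of [7] follows from the monotonicity of the single expression (4). Since the forest determines the dual variables, one calculation covers every stage of the run. For $n\ge3$, the same calculation shows that these are exactly the values of $M$ for which every run takes $n(n-1)/2$ iterations.
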